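# Rank Deficiency Certifies the Causal Structure of Gaussian Chain Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The precision matrix of a Gaussian chain graph is the sum of a noise precision $\Omega$ and a remainder $L$ created by the directed edges. Existing theory uses the low rank of $L$ to identify the graph locally, assuming that the data come from a chain graph. We show that rank deficiency of $L$ can certify that a fitted model is causal, without that assumption. Call a fit diffuse if the column space of $L$ contains no nonzero vector supported on an undirected clique. For a directed acyclic graph (DAG), this asks only for one null vector of $L$ without zero entries. Let the data follow any linear structural equation model, possibly with latent confounders and feedback. For every choice of coefficients and almost every choice of noise variances, a diffuse DAG that reproduces the covariance is the true model, and a diffuse chain graph confines all confounding and feedback to its components. The same argument gives generic global identifiability of chain graphs under a condition weaker than transversality, even when the sparse plus low-rank decomposition is not locally unique. It also shows that a generic diffuse DAG uniquely minimizes the rank of the coefficient matrix over all orderings. These results lead to consistent estimators that need no irrepresentable condition.

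## 1 Introduction

Graphical models describe how a collection of variables depend on each other, and their directed edges are often read causally. For Gaussian data this reading is hard to justify. Every ordering of the variables gives a directed acyclic graph (DAG) that fits the covariance exactly, and conditional independences determine a DAG only up to Markov equivalence [22]. The data may also involve hidden common causes or feedback, in which case none of the fitted DAGs need be causal.

Two kinds of remedies have been studied. The first assumes the model class and restricts its parameters, for instance by equal error variances [15] or equalities among coefficients [4]. Such restrictions depend on the units of measurement. The second assumes that the constraints satisfied by the distribution are not accidents of the parameter values [13, 19]. It accommodates hidden variables, can exploit ranks of covariance submatrices [21], and usually targets an equivalence class; see [3, 10] for recent results.

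Chain graphs contain directed and undirected edges, so the type of each edge must be identified as well. Under the Andersson–Madigan–Perlman interpretation [2], variance conditions for this purpose appear in [14, 23]. Zhao, Zhang and Wang [25] proposed a different principle. They write the precision matrix as $\Omega+L$, with $\Omega$ sparse and $L$ of low rank, and prove local identifiability under the transversality condition of [5]. An additional irrepresentable condition makes their convex estimator consistent. Fang, Qiao and Wang [7] extend this approach to time series, again with a local identifiability theorem. Low-rank DAGs are also studied in [8, 12], where the identifiability result of [12] rests on the Markov equivalence class being a singleton.

In this paper we start from the matrix $L$ of [25] and ask what its null space says about the process that generated the data. Our main result, Theorem 1, is that for almost all source variances, each independent source of variation enters at most one of the fitted equations on which this null space is supported. It has three consequences.

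1. A condition that can be checked on the fitted model implies that the model is causal. Absence of confounding and of feedback are conclusions, and the true coefficients are arbitrary (Theorem 2).
2. For every coefficient matrix and almost every noise precision, the local theorem of [25] holds globally. It needs neither a rank bound nor distinct eigenvalues, and transversality can be weakened so far that $L$ may have rank $p-1$ (Theorem 3).
3. Under an explicit condition on the coefficient matrix, the true DAG is generically the unique one of minimum rank (Theorem 4). This parallels the sparsest permutation [16] and minimum-trace [6] principles, but it determines every direction and is free of units.

The idea that a mechanism is chosen independently of the covariance of its input appears in [9]. Observed changes of noise variances across environments are used for causal discovery in [17]. Here only one distribution is observed, and the variances change only inside the proof. That proof starts from a two-point identity for Schur complements, of a kind familiar from multivariable Pick functions [1]. Its main step is to show that, on the null space of $L$, all terms of this identity have the same sign.

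Section 2 sets up the model. Section 3 states the identifiability results and the learning algorithms, and Section 4 establishes consistency. Section 5 gives examples that mark the scope of the results, and Section 6 concludes. Proofs are in the Appendix, followed by three auxiliary lemmas.

Throughout, $[p]=\{1,\dots,p\}$ and $e_j$ is the $j$th coordinate vector. The column, row and null spaces of a matrix are denoted by $\operatorname{col}$, $\operatorname{row}$ and $\ker$. We write $C_{S,\cdot}$ and $C_{\cdot,S}$ for the rows and columns of $C$ indexed by $S$. "Almost every" refers to Lebesgue measure.

## 2 Chain graph model

Consider the linear structural equation model
$$
x=Bx+\epsilon,\qquad \epsilon\sim N(0,\Omega^{-1}),\tag{1}
$$
with $B=(\beta_{ij})$ and $\Omega=(\omega_{ij})$ of size $p\times p$. Its graph has an edge $j\to i$ when $\beta_{ij}\ne0$, and an edge $i-j$ when $i\neq j$ and $\omega_{ij}\neq0$.

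Let $\pi=(\tau_1,\dots,\tau_m)$ be an ordered partition of $[p]$, and let $E_k$ be the coordinate projection onto the block $\tau_k$. We call $(\Omega,B)$ *$\pi$-feasible* if
$$
\Omega\succ0,\qquad E_k\Omega E_l=0\ \ (k\ne l),\qquad E_kBE_l=0\ \ (k\le l).
$$
Following [25], a pair is *CG-feasible* if it is $\pi$-feasible for some $\pi$. The blocks can always be refined to the chain components. The precision matrix of $x$ is
$$
\Theta=(I-B)^\top\Omega(I-B)=\Omega+L,\qquad L=B^\top\Omega B-B^\top\Omega-\Omega B.\tag{2}
$$
Since $L=B^\top(\Omega B-\Omega)-\Omega B$, we have $\operatorname{rank}L\le2\operatorname{rank}B$.

A *representation* of a positive definite $\Theta$ is a CG-feasible pair satisfying (2). It is a *DAG representation* if $\Omega$ is diagonal. By block Cholesky factorization, each $\pi$ gives exactly one $\pi$-feasible representation $(\Omega_\pi,B_\pi)$, obtained by regressing each block on the earlier ones. The matrices $\Omega_\pi$, $B_\pi$ and $L_\pi=\Theta-\Omega_\pi$ are rational functions of $\Theta$ without poles on the positive definite cone.

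In particular, $\Theta$ has finitely many representations, so each of them is locally unique without further assumptions. The question is how to choose among them.

## 3 Proposed method

### 3.1 Identifiability of $\mathcal G$

**Definition 1.** A representation is *diffuse* if $\operatorname{col}(L)$ contains no nonzero vector supported on a clique of its undirected graph. Single nodes count as cliques. A node $j$ is *pivotal* if $e_j\in\operatorname{col}(L)$.

A DAG representation is diffuse exactly when it has no pivotal node, that is, when $\ker L$ contains a vector without zero entries. This special case was suggested as an identifiability condition in [25, Remark 1]. Diffuseness does not change when the variables are rescaled.

To compare it with transversality, let the columns of $U$ be an orthonormal basis of $\operatorname{col}(L)$. Let $\mathcal S(\Omega)$ consist of the symmetric matrices that vanish wherever $\Omega$ does, and let $\mathcal T(L)=\{UY+Y^\top U^\top\}$, with $Y$ arbitrary. Assumption 1 of [25] is
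$$
\mathcal S(\Omega)\cap\mathcal T(L)=\{0\}.\tag{3}
$$
If $q\in\operatorname{col}(L)$ is supported on a clique, then $qq^\top$ lies in both spaces. Hence (3) implies diffuseness. Another sufficient condition is $\max_i\|U^\top e_i\|^2<1/\kappa$, where $\kappa$ is the largest clique size, since then $\|U^\top q\|<\|q\|$ for every nonzero $q$ supported on a clique.

We now describe the general setting. Fix vectors $w_1,\dots,w_J\in\mathbb R^p$, where $J$ may exceed $p$. On the open set of $t\in\mathbb R^J$ with $\sum_jt_jw_jw_j^\top\succ0$, consider either of the families
$$
\text{(P)}\quad\Theta(t)=\sum_{j=1}^Jt_jw_jw_j^\top,\qquad\qquad\text{(C)}\quad\Theta(t)^{-1}=\sum_{j=1}^Jt_jw_jw_j^\top .
$$
For an ordered partition $\pi$, define
$$
q_{jk}=E_k(I-B_\pi)^{-\top}w_j\ \text{ in case (P)},\qquad q_{jk}=\Omega_\pi E_k(I-B_\pi)w_j\ \text{ in case (C)}.
$$
For positive $t$, case (C) says that $x$ is a linear mixture of uncorrelated sources with variances $t_j$. There $q_{jk}\ne0$ means that source $j$ enters the fitted residual of block $k$.

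Call $t$ *stable for $\pi$* if the rank of $L_\pi$ and the support of $\Omega_\pi$ are constant near $t$. By rationality, almost every $t$ is stable for all $\pi$.

**Theorem 1.** *In either family, suppose that $t$ is stable for $\pi$. Then for every $j\in[J]$:*

*(i) there is at most one $k$ with $q_{jk}\notin\operatorname{col}(L_\pi)$;*

*(ii) if $(\Omega_\pi,B_\pi)$ is diffuse, there is at most one $k$ with $q_{jk}\ne0$.*

Theorem 1 imposes no graphical structure on the $w_j$. We may therefore apply it to
$$
x=B^*x+\Gamma\eta+\epsilon^*,\tag{4}
$$
where $B^*$ is any matrix with zero diagonal such that $I-B^*$ is invertible, and $\Gamma\in\mathbb R^{p\times h}$ is arbitrary. The coordinates of $(\epsilon^*,\eta)$ are uncorrelated, with variances $t\in(0,\infty)^{p+h}$. Model (4) allows directed cycles, cancellation along paths, and any number of latent variables.

**Theorem 2.** *For every $(B^*,\Gamma)$ and almost every $t$, the following hold for all representations $(\Omega,B)$ of $\operatorname{Cov}(x)^{-1}$.*

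*(i) If $(\Omega,B)$ is a diffuse DAG representation, then $B=B^*$ and each column of $\Gamma$ has at most one nonzero entry. In particular, the true model is acyclic and unconfounded.*

*(ii) If $(\Omega,B)$ is diffuse and $\pi$-feasible, then $B^*$ has no edge from a later block to an earlier one, each column of $\Gamma$ is supported within one block, and*
$$
I-B=M^{-1}(I-B^*),\qquad M=\sum_kE_k(I-B^*)E_k .
$$

*(iii) Suppose that $B^*$ is acyclic. Let $(\Omega,B)$ be any DAG representation and $N$ its set of non-pivotal nodes. Then the $N\times N$ submatrix of $(I-B)(I-B^*)^{-1}$ is diagonal and nonsingular. Moreover, no latent variable enters the fitted residuals of two nodes in $N$.*

In part (ii), the fitted equations of each block are its true equations, solved for the feedback inside the block. They therefore give the true effects of interventions that set the earlier blocks.

Part (iii) applies when only part of the fit is certified. It says that the fitted residual of a non-pivotal node is unchanged by shift interventions on the other non-pivotal nodes. Suppose in addition that $i\in N$ has no pivotal fitted parent. Then $(I-B)_{i,N}$ equals row $i$ of the inverse of $[(I-B^*)^{-1}]_{N,N}$, because the two rows are proportional and both have entry 1 at $i$. The fitted coefficients of $i$ are thus its true direct effects relative to the variables in $N$.

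We next return to model (1). Fix an undirected graph $H$ and a matrix $B^*$ such that $(\Omega^*,B^*)$ is CG-feasible whenever $\Omega^*\succ0$ has graph $H$. Let $\Theta^*$ and $L^*$ be given by (2).

**Theorem 3.** *For every such $B^*$ and almost every $\Omega^*\succ0$ with graph $H$, each diffuse representation of $\Theta^*$ other than $(\Omega^*,B^*)$ has an undirected graph that strictly contains $H$. Hence, if $(\Omega^*,B^*)$ is diffuse, it is the unique diffuse representation with the fewest undirected edges.*

Every element of the parameter space in [25] satisfies (3) and has no more undirected edges than the truth. Theorem 3 therefore removes the neighborhood restriction from [25, Theorem 1] for almost every $\Omega^*$. Some restriction on the undirected edges is unavoidable, since $(\Theta^*,0)$ is always a diffuse representation.

For DAGs we can characterize diffuseness in terms of the coefficients alone, and drop all conditions on the competing DAGs. We let the overall strength of the edges be generic as well.

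**Theorem 4.** *Let $B_0$ be an acyclic coefficient matrix of rank $r$, and let $B^*=\rho B_0$. For almost every pair $(\rho,\Omega^*)$ with $\rho\in\mathbb R$ and $\Omega^*$ positive diagonal, the following hold.*

*(i) The pair $(\Omega^*,B^*)$ is diffuse if and only if*
$$
\operatorname{rank}(B_0)_{S^c,\cdot}+\operatorname{rank}(B_0)_{\cdot,S^c}>2r-|S|\qquad\text{for every nonempty }S\subseteq[p].\tag{5}
$$

*(ii) Under (5), $\operatorname{rank}L^*=2r$, and every other DAG representation of $\Theta^*$ has $\operatorname{rank}L>2r$ and $\operatorname{rank}B>r$.*

Condition (5) says that no $s$ nodes account for $s$ units of rank, with rows and columns counted separately. For example, it holds for a generic rank-$r$ map between two layers as soon as each layer has more than $r$ nodes.

### 3.2 Learning algorithm

Let $\widehat\Sigma$ be the sample covariance of $n>p$ observations, and let $\lambda_n>0$. For each $\pi$, compute $(\widetilde\Omega_\pi,\widetilde B_\pi,\widetilde L_\pi)$ from $\widehat\Sigma^{-1}$. Obtain $(\widehat\Omega_\pi,\widehat B_\pi)$ by setting to zero the off-diagonal entries of absolute value at most $\lambda_n$. Let $\widehat P_\pi$ be the orthogonal projection onto the eigenvectors of $\widetilde L_\pi$ whose eigenvalues have absolute value at most $\lambda_n$. We say that $\pi$ is *accepted* if
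$$
\lambda_{\min}\big((\widehat P_\pi)_{C,C}\big)>\lambda_n\qquad\text{for every clique }C\text{ of the graph of }\widehat\Omega_\pi.\tag{6}
$$
For a DAG ordering this check takes one matrix factorization and one eigendecomposition. It can be applied to an ordering produced by any method.

**Algorithm 1 (chain graphs).** Among the accepted partitions, choose one with the fewest estimated undirected edges, and return $(\widehat\Omega_\pi,\widehat B_\pi)$.

This is an exhaustive search. For DAGs, Theorem 4 permits a search that is polynomial in $p$ at fixed rank. Like the method of [20], it eliminates nodes from the end of the ordering. For $j\in V\subseteq[p]$, let $\widehat b_j(V)\in\mathbb R^p$ contain the least squares coefficients of $x_j$ on $x_{V\setminus\{j\}}$, padded with zeros.

**Algorithm 2 (DAGs).** For $s=0,1,2,\dots$, start from $V=[p]$ with no stored vectors, and repeat the following steps.

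1. If some $\widehat b_j(V)$ is within distance $\lambda_n$ of the span of the stored vectors, remove the smallest such $j$ from $V$.
2. Otherwise, if fewer than $s$ vectors are stored, branch over $j\in V$, storing $\widehat b_j(V)$ and removing $j$. If $s$ vectors are already stored, abandon the branch.

Stop at the first branch that empties $V$. Return $(\widehat\Omega_\pi,\widehat B_\pi)$, where $\pi$ is the reversed order of removal.

## 4 Asymptotic theory

Let $p$ be fixed, and let the observations be independent copies of a centered vector with positive definite covariance and finite fourth moments. Write $\mathcal G^*$ and $\widehat{\mathcal G}$ for the true and estimated graphs.

**Theorem 5.** *Suppose that $\lambda_n\to0$ and $\sqrt n\,\lambda_n\to\infty$.*

*(i) With probability tending to one, the accepted partitions are exactly those whose population representations are diffuse.*

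*(ii) In the setting of Theorem 3, for almost every $\Omega^*$ such that $(\Omega^*,B^*)$ is diffuse, Algorithm 1 satisfies*
$$
\Pr(\widehat{\mathcal G}=\mathcal G^*)\to1,\qquad\|\widehat\Omega-\Omega^*\|+\|\widehat B-B^*\|=O_P(n^{-1/2}).
$$

*(iii) In the setting of Theorem 4, under (5) and for almost every $(\rho,\Omega^*)$, Algorithm 2 has the same properties. With probability tending to one, it uses $O(p^{r+4})$ arithmetic operations given $\widehat\Sigma$.*

By part (i) and Theorem 2, under model (4) and for almost every $t$, the probability that (6) accepts any causally incorrect DAG ordering tends to zero.

## 5 Illustrative examples

**Example 1 (one null vector suffices).** Let $x=(u,y,z)$, with $u,y\in\mathbb R^d$, $z\in\mathbb R$ and $d\ge2$. Consider
$$
u=\epsilon_u,\qquad y=Fu+Gy+\epsilon_y,\qquad z=a^\top(Fu+Gy)+\epsilon_z,
$$
where $G$ is strictly lower triangular, $\Omega$ is diagonal, and all free parameters are generic. Then $\operatorname{rank}B=d$. Set
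$$
c_y=\Omega_y^{-1}a,\qquad c_u=-F^{-1}Gc_y,\qquad c_z=-1/\omega_z .
$$
We have $Bc=0$ and $B^\top\Omega c=0$, so $Lc=0$. Generically $c$ has no zero entry. The model is therefore diffuse, and $\operatorname{rank}L=2d=p-1$ by Theorem 4.

Transversality fails here, because $\mathcal T(L)$ has codimension one among symmetric matrices. Indeed, the diagonal matrices $\Delta$ with $\operatorname{rank}(\Theta-\Delta)\le p-1$ form a hypersurface through $\Omega$. Conditional independences do not identify the graph either, since all $(d-1)!$ orderings of $y_1,\dots,y_{d-1}$ give Markov equivalent DAGs. Theorem 2 nevertheless determines every direction and excludes confounding and feedback.

**Example 2 (pivotal nodes matter).** For all noise variances, the chain $1\to2\to3$ also has a representation $1\leftarrow2\to3$. Its coefficient matrix is $be_2^\top$ with $b_1b_3\ne0$ and $b_2=0$, so $\operatorname{col}(L)=\operatorname{span}(e_2,\Omega b)$. Only node 2 is pivotal, yet an edge is reversed. Thus Theorem 2(i) cannot tolerate even one pivotal node.

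Hubs can be pivotal. Suppose that there are two layers and that the block $A$ of $B$ between them has full column rank. Then $L(0,y)=(-A^\top\Omega_{22}y,0)$, so every node in the first layer is pivotal. Such models satisfy neither Definition 1 nor (3).

**Example 3 (the null set cannot be removed).** We construct two DAG representations of one distribution that both satisfy (3).

Take a non-diagonal $2\times2$ covariance $\Sigma_0$. Write $\Sigma_0^{-1}=T_a^\top D_aT_a$ for $a=1,2$, with $D_a$ diagonal, $T_1$ unit lower triangular and $T_2$ unit upper triangular. Let these matrices act on the first factor of $\mathbb R^{12}=\mathbb R^2\otimes\mathbb R^6$. Let $W_1,W_2\subset\mathbb R^6$ be the cut space and the cycle space of an oriented $K_4$. They are orthogonal complements. Let $P_a$ project orthogonally onto $\mathbb R^2\otimes W_a$, and put $F=I_{12}\otimes(1,1,1)$.

With independent $u,\zeta\sim N(0,I_{36})$ and $\xi\sim N(0,\Sigma_0\otimes I_6)$, define
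$$
y=Fu+\xi,\qquad f_a=(I-T_a)y+T_aFu,\qquad z=F^\top(P_1f_1+P_2f_2)+\zeta .
$$
Since $y-f_a=T_a\xi$, the vector $x=(u,y,z)$ has the two representations
$$
\Omega_a=\operatorname{diag}(I,D_a,I),\qquad B_ax=\big(0,\ f_a,\ F^\top(P_1f_1+P_2f_2)\big).
$$
They orient the six edges within $y$ in opposite directions.

The following vectors satisfy $B_ac=0$ and $B_a^\top\Omega_ac=0$, and so lie in $\ker L_a$:

- all $(c_u,0,c_z)$ with $Fc_u=Fc_z=0$;
- for each $c_y\in\mathbb R^2\otimes W_a$, any $(c_u,c_y,c_z)$ with $Fc_u=-T_a^{-1}(I-T_a)c_y$ and $Fc_z=-D_ac_y$.

A diagonal $\Delta\in\mathcal T(L_a)$ satisfies $c^\top\Delta c'=0$ for all $c,c'\in\ker L_a$. Within each triple of coordinates of $u$ or $z$, the vectors $(1,-1,0)$, $(1,0,-1)$ and $(0,1,-1)$ show that $\Delta$ vanishes. Each edge of $K_4$ is the only common edge of two stars, and also of two triangles. Hence $\Delta$ vanishes on $y$ too, and both representations satisfy (3). It follows that "almost every" cannot be replaced by "every" in Theorems 2–4.

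## 6 Conclusion

For almost all noise variances, the null space of $\Theta-\Omega$ marks fitted equations that are driven by separate sources. This turns the low-rank condition of [25] into a checkable certificate of causal structure. It also yields global identifiability for chain graphs and a minimum-rank principle for DAGs.

The results have limits. Diffuseness is sufficient for identifiability, and we do not claim that it is necessary. The exceptional set of variances is null but can be nonempty, and our consistency statements are pointwise, with $p$ fixed. Finite-sample bounds for growing $p$, and an efficient search over general chain graphs, remain open.

## Appendix: Proof of theorems

**Proof of Theorem 1.** Let $t^\circ$ be the stable point. We omit the subscript $\pi$ and write $A(t)=(I-B(t))^{-1}$. Steps 1–4 treat case (P).

*Step 1: two identities.* For any $s$ and $t$,
$$
A(t)^\top\Theta(t)A(s)=\Omega(t)A(t)^{-1}A(s),
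$$
and $A(t)^{-1}A(s)$ is block lower triangular with identity diagonal blocks. Therefore
$$
E_kA(t)^\top\Theta(t)A(s)E_l=0\quad(k<l),\qquad E_kA(t)^\top\Theta(t)A(s)E_k=\Omega(t)E_k.\tag{7}
$$
In the second equation, exchange $s$ and $t$, transpose, and subtract the result from the original. Summing over $k$ gives
$$
\Omega(t)-\Omega(s)=\sum_j(t_j-s_j)\sum_kq_{jk}(t)q_{jk}(s)^\top.\tag{8}
$$

Fix $c^\circ\in\ker L(t^\circ)$. By Lemma 1, there is a continuous $c(t)\in\ker L(t)$ near $t^\circ$ with $c(t^\circ)=c^\circ$. Define
$$
u_j(t)=w_j^\top c(t)\in\mathbb R,\qquad v_j(t)=\big(q_{jk}(t)^\top c(t)\big)_{k\in[m]}\in\mathbb R^m .
$$
Since $L$ is symmetric, $c(t)^\top\{L(t)-L(s)\}c(s)=0$. Substituting $L=\Theta-\Omega$ and (8), we obtain
$$
\sum_j(t_j-s_j)\big\{u_j(t)u_j(s)-v_j(t)^\top v_j(s)\big\}=0.\tag{9}
$$
The first equation in (7) gives
$$
\sum_jt_j\,v_{jk}(t)\,v_{jl}(s)=0\qquad(k<l).\tag{10}
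$$

*Step 2: the direction of each $v_j$ is constant.* Take $s=t+\delta e_j$ in (9), divide by $\delta$, and let $\delta\to0$. This gives $\|v_j(t)\|=|u_j(t)|$ for all $t$ near $t^\circ$.

Every neighborhood of $t^\circ$ contains a nonempty open box $\mathcal B$ on which each $u_j$ is either identically zero or nowhere zero. To find one, shrink a box successively for $j=1,\dots,J$. The box need not contain $t^\circ$. If $u_j\equiv0$ on $\mathcal B$, then $v_j\equiv0$ there. Call the remaining indices active. For active $j$, write $v_j(t)=u_j(t)\theta_j(t)$ with $\|\theta_j(t)\|=1$. For $s,t\in\mathcal B$, equation (9) becomes
$$
\sum_{j\text{ active}}(s_j-t_j)\,u_j(t)u_j(s)\,\|\theta_j(t)-\theta_j(s)\|^2=0.
$$
Here $u_j(t)u_j(s)>0$, because $\mathcal B$ is connected. If $s_j>t_j$ for all $j$, every term is nonnegative, so $\theta_j(t)=\theta_j(s)$. Any two points of an open box have a common strict upper bound in the box. Hence each $\theta_j$ is constant on $\mathcal B$.

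*Step 3: each direction has one nonzero coordinate.* For $k<l$, equation (10) now reads
$$
\sum_{j\text{ active}}t_j\,\theta_{jk}\theta_{jl}\,u_j(t)u_j(s)=0 .
$$
Exchanging $s$ and $t$ and subtracting yields
$$
\sum_{j\text{ active}}(t_j-s_j)\,\theta_{jk}\theta_{jl}\,u_j(t)u_j(s)=0 .
$$
Choosing $s=t+\delta e_j$ shows that $\theta_{jk}\theta_{jl}=0$. Thus $v_{jk}v_{jl}=0$ on $\mathcal B$, for every $j$ and all $k\ne l$.

Such boxes exist arbitrarily close to $t^\circ$. By continuity,
$$
\{q_{jk}(t^\circ)^\top c^\circ\}\{q_{jl}(t^\circ)^\top c^\circ\}=0 .
$$
This holds for every $c^\circ\in\ker L(t^\circ)$. If a product of two linear forms vanishes on a subspace, one of them vanishes on it. So $q_{jk}$ or $q_{jl}$ belongs to $(\ker L)^\perp=\operatorname{col}(L)$, which proves (i). Only the local constancy of the rank has been used so far.

*Step 4: cliques.* By (8),
$$
\partial\Omega/\partial t_j=\sum_kq_{jk}q_{jk}^\top.\tag{11}
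$$
Let $a,b\in\tau_k$ be distinct nodes with $\omega_{ab}(t^\circ)=0$. By stability, $\omega_{ab}$ vanishes near $t^\circ$, so $(q_{jk})_a(q_{jk})_b=0$. Each $q_{jk}$ is therefore supported on a clique. In a diffuse representation it can belong to $\operatorname{col}(L)$ only if it is zero, and (ii) follows from (i).

*Step 5: case (C).* Regard $\Sigma=\Theta^{-1}=A\Omega^{-1}A^\top$ as a precision matrix in family (P). Its representation for the reversed partition is $(\Omega^{-1},I-A^\top)$. The corresponding vectors are $E_k(I-B)w_j=\Omega^{-1}q_{jk}$, and the corresponding remainder is
$$
\Sigma-\Omega^{-1}=-\Omega^{-1}L\Sigma .
$$
This matrix has the same rank as $L$, and its column space is $\Omega^{-1}\operatorname{col}(L)$. Steps 1–3 thus give (i). Equation (11) becomes
$$
\partial\Omega^{-1}/\partial t_j=\sum_kE_k(I-B)w_jw_j^\top(I-B)^\top E_k,\tag{12}
$$
so $\partial\Omega/\partial t_j=-\sum_kq_{jk}q_{jk}^\top$. The argument of Step 4 gives (ii). ∎

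**Proof of Theorem 2.** Put $Z=I-B^*$. Model (4) belongs to family (C), with
$$
w_i=Z^{-1}e_i\quad(i\in[p]),\qquad w_{p+g}=Z^{-1}\Gamma e_g\quad(g\in[h]).
$$
Assume that $t$ is stable for all ordered partitions.

For (ii), define $M=Z(I-B)^{-1}$. By Theorem 1(ii), each vector $(I-B)w_j$ is supported within one block. For $j\le p$ these are the columns of $M^{-1}$. Lemma 2 shows that $Z$ is block lower triangular and that $M$ is its block diagonal part. The remaining vectors are the columns of $M^{-1}\Gamma$, so each column of $\Gamma$ is also supported within one block. This proves (ii). When the blocks are singletons, $M=I$, which proves (i).

For (iii), the blocks are singletons, and we index them by their nodes. The vector $q_{jk}$ is a positive multiple of $((I-B)w_j)_ke_k$. By Theorem 1(i), each $(I-B)w_j$ has at most one nonzero entry in $N$. This proves the claim about latent variables. It remains to show that $((I-B)w_i)_i\ne0$ for every $i\in[p]$ and almost every $t$.

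Fix an ordering and let $\psi_i(t)=1/\omega_{ii}(t)$ be the fitted residual variance. By (12),
$$
\partial\psi_i/\partial t_i=((I-B)w_i)_i^2 .
$$
This function is rational, so it suffices to show that $\psi_i$ depends on $t_i$. We have $\omega_{ii}\le\Theta_{ii}$ and $\Theta\preceq Z^\top\operatorname{diag}(t_1,\dots,t_p)^{-1}Z$. Hence
$$
\Big(\sum_{k\in[p]}Z_{ki}^2/t_k\Big)^{-1}\le\psi_i(t)\le\operatorname{Var}(x_i).
$$
Let the latent variances and the noise variances of the proper ancestors of $i$ tend to zero, and let the noise variances of the children of $i$ tend to infinity. These requirements are compatible because $B^*$ is acyclic. For each fixed $t_i$, both bounds tend to $t_i$. Thus $\psi_i$ depends on $t_i$. Excluding the zero sets of finitely many nonzero rational functions completes the proof. ∎

**Proof of Theorem 3.** Put $Z=I-B^*$. The matrices $e_ie_i^\top$ for $i\in[p]$, together with $(e_i+e_j)(e_i+e_j)^\top$ for the edges of $H$, form a basis of the symmetric matrices supported on $H$ and the diagonal. In these linear coordinates for $\Omega^*$, the matrix $\Theta^*=Z^\top\Omega^*Z$ belongs to family (P), with vectors $Z^\top e_i$ and $Z^\top(e_i+e_j)$. Assume stability for all ordered partitions.

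Let $(\Omega,B)$ be a diffuse $\pi$-feasible representation, and put $M=Z(I-B)^{-1}$. The vectors $q_{ik}$ associated with $Z^\top e_i$ are $E_kM^\top e_i$. By Theorem 1(ii), each row of $M$ is supported within one block. Lemma 2 gives $M=\sum_kE_kZE_k$, which depends only on $\pi$ and $B^*$. Moreover,
$$
\Omega=M^\top\Omega^*M .
$$
As $\Omega$ and $M$ are block diagonal, so is $\Omega^*$. Every edge of $H$ therefore lies within a block.

For distinct $i,j$ in the same block, consider the linear function $\Omega^*\mapsto(M^\top\Omega^*M)_{ij}$.

- If $i-j$ is an edge of $H$, then $\beta^*_{ij}=\beta^*_{ji}=0$. The coefficient of $\omega^*_{ij}$ is $M_{ii}M_{jj}+M_{ji}M_{ij}=1$.
- If $\beta^*_{ij}\ne0$, the coefficient of $\omega^*_{ii}$ is $M_{ii}M_{ij}=-\beta^*_{ij}\ne0$.

Exclude the finitely many hyperplanes, over all $\pi$, on which these functions vanish. The graph of $\Omega$ then contains $H$, and also every pair joined by a true directed edge within a block. Such a pair is not an edge of $H$. If there is one, the containment is strict. If there is none, then $M=I$ and $(\Omega,B)=(\Omega^*,B^*)$. ∎

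**Proof of Theorem 4.** Write $\Omega^*=D=\operatorname{diag}(d_1,\dots,d_p)$ and
$$
C(D)=[\,B_0^\top,\ DB_0\,]\in\mathbb R^{p\times2p}.
$$
We work at a point where $\rho\ne0$, where $L_\pi(\rho,D)$ has its maximal rank for every ordering $\pi$, and where every row submatrix of $C(D)$ has its maximal rank. By Lemma 1, almost every point qualifies.

*Step 1: the null space of $L^*$.* Let $c\in\ker L^*$ and $y=B^*c$. Apply Lemma 1 to the derivatives of $L^*$ with respect to $d_j$ and $\rho$. This gives
$$
(c_j-y_j)^2=c_j^2\quad(j\in[p]),\qquad\sum_jd_jy_j(c_j-y_j)=0 .
$$
The first equations say that $y_jc_j=y_j^2/2$. The last then gives $\sum_jd_jy_j^2=0$. So $B^*c=0$, and $L^*c=0$ implies $B^{*\top}Dc=0$. The converse is immediate from (2). Hence
$$
\ker L^*=\ker B_0\cap\ker(B_0^\top D)=\ker C(D)^\top.\tag{13}
$$

*Step 2: a direct sum.* Suppose that the truth is diffuse, and take $c\in\ker L^*$ without zero entries. If $B_0^\top\alpha+DB_0\xi=0$, then Lemma 1 applied to $\partial C/\partial d_j$ gives $c_j(B_0\xi)_j=0$ for all $j$. Thus $B_0\xi=0$, and
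$$
\operatorname{row}(B_0)\cap D\operatorname{col}(B_0)=\{0\}.\tag{14}
$$
Consequently $\operatorname{rank}C(D)=2r$, and $\operatorname{rank}L^*=2r$ by (13).

*Step 3: proof of (i).* By (13), the truth is diffuse if and only if deleting any one row of $C(D)$ leaves its rank unchanged. By Step 2 and the bound $\operatorname{rank}C(D)\le2r$, this holds if and only if all these submatrices have rank $2r$. By Lemma 3, the submatrix without row $j$ has rank
$$
\min_{S\ni j}\big\{|S|-1+\operatorname{rank}(B_0)_{\cdot,S^c}+\operatorname{rank}(B_0)_{S^c,\cdot}\big\}.
$$
This is at least $2r$ for every $j$ exactly when (5) holds.

*Step 4: proof of (ii).* Denote our point by $(\rho^\circ,D^\circ)$, and suppose that an ordering $\pi$ has $\operatorname{rank}L_\pi\le2r$ there. By maximality, this bound holds for all $(\rho,D)$.

At $\rho=0$ we have $B_\pi=0$ and $L_\pi=0$. The derivative $\partial_\rho\Theta^*=-(B_0^\top D+DB_0)$ at $\rho=0$ has zero diagonal. Differentiating (2) and comparing diagonals gives $\partial_\rho\Omega_\pi=0$ there. So $R(\rho,D)=L_\pi(\rho,D)/\rho$ extends continuously to $\rho=0$, with
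$$
R(0,D)=-(B_0^\top D+DB_0).
$$
By (14), the null space of $R(0,D^\circ)$ is the space in (13). Thus $R(0,D^\circ)$ has rank $2r$ and a null vector without zero entries.

The rank of $R$ never exceeds $2r$, so it equals $2r$ near $(0,D^\circ)$. By Lemma 1, a null vector without zero entries persists nearby. On a nonempty open set with $\rho\ne0$, the representation for $\pi$ is therefore diffuse, and $D$ is stable for $\pi$ in family (P) with $w_i=(I-\rho B_0)^\top e_i$. Theorem 1(ii) and Lemma 2 give $B_\pi=\rho B_0$ on this set. Both sides are rational, so they agree at $(\rho^\circ,D^\circ)$ as well. Hence $\pi$ gives the true representation.

Every other DAG representation thus satisfies $2r<\operatorname{rank}L\le2\operatorname{rank}B$. ∎

**Proof of Theorem 5.** We have $\widehat\Sigma-\Sigma=O_P(n^{-1/2})$. By smoothness, the same rate holds for $\widetilde\Omega_\pi$, $\widetilde B_\pi$ and $\widetilde L_\pi$, simultaneously over the finitely many $\pi$. With probability tending to one, thresholding removes exactly the entries whose population values are zero. It therefore preserves the rate.

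Let $P_\pi$ be the orthogonal projection onto $\ker L_\pi$. Weyl's inequality and the Davis–Kahan theorem [24] give $\widehat P_\pi-P_\pi=O_P(n^{-1/2})$. Since $q^\top P_\pi q=\|P_\pi q\|^2$, the matrix $(P_\pi)_{C,C}$ is positive definite exactly when $\operatorname{col}(L_\pi)$ contains no nonzero vector supported on $C$. This proves (i), and (ii) follows from Theorem 3.

For (iii), first run Algorithm 2 on the population covariance with threshold zero. In a completed branch, all rows of $B_\pi$ lie in the span of the stored vectors, so $\operatorname{rank}B_\pi\le s$. By Theorem 4, no branch is completed when $s<r$, and any branch completed when $s=r$ returns the truth.

To see that one is completed when $s=r$, choose a true sink of the graph on $V$ at every branching step. We claim that step 1 also removes only true sinks. Suppose inductively that $V$ is ancestral and that the stored vectors are true rows, spanning a space $\mathcal R\subseteq\operatorname{row}(B_0)$. Let $z_k=(I-\rho B_0)^\top e_k$. The precision of $x_V$, padded with zeros, is $\Theta^V=\sum_{k\in V}d_kz_kz_k^\top$. The population regression vector therefore satisfies
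$$
-\Theta^V_{jj}\,b_j(V)=\sum_{k\in V}d_kz_{kj}(z_k-z_{kj}e_j).\tag{15}
$$
There are finitely many possible triples $(V,j,\mathcal R)$, and they do not depend on $(\rho,D)$ when $\rho\ne0$. Outside a null set, the polynomial (15) lies in $\mathcal R$ only if all its coefficients do. If $j$ has a child $k\in V$, the coefficient of $\rho d_k$ is $-(B_0)_{kj}e_k$. Then $e_k\in\mathcal R\subseteq\operatorname{col}(L^*)$ by (13), contradicting diffuseness. This proves the claim.

The stored vectors are linearly independent. Once $r$ are stored, they span $\operatorname{row}(B_0)$ and step 1 always applies. So this branch is never abandoned. For each $s$, the search has at most $p^s$ leaves, and each path has at most $p$ steps of cost $O(p^3)$. The total cost is $O(p^{r+4})$.

Finally, the population run makes finitely many comparisons. Each distance is locally Lipschitz in the covariance, because the stored vectors are linearly independent. Its sample version thus has error $O_P(n^{-1/2})$. With probability tending to one, the sample and population runs coincide. ∎

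## Supplement: Auxiliary lemmas

**Lemma 1.** *Let $C(t)$ be a matrix of rational functions without poles on an open set. Its rank is maximal and locally constant outside a null set. Wherever the rank is locally constant, the orthogonal projection onto $\ker C(t)$ is continuous, and*
$$
a^\top\frac{\partial C}{\partial t_j}c=0\qquad\text{for all }a\in\ker C(t)^\top,\ c\in\ker C(t).
$$

*Proof.* A minor of largest order that is not identically zero vanishes only on a null set. Off that set, the rank is maximal and locally constant. Where the rank is locally constant, a fixed set of linearly independent rows spans the row space nearby, so the projection is continuous. Extend $c$ to a continuous $c(s)\in\ker C(s)$. Then $a^\top\{C(s)-C(t)\}c(s)=0$. Take $s=t+\delta e_j$, divide by $\delta$, and let $\delta\to0$. ∎

**Lemma 2.** *Let $Z$ be invertible with unit diagonal, let $(\Omega,B)$ be $\pi$-feasible, and put $M=Z(I-B)^{-1}$. Suppose that every row of $M$ is supported within one block, or that every column of $M^{-1}$ is. Then $Z$ is block lower triangular and $M=\sum_kE_kZE_k$.*

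*Proof.* Let $\tau_{\sigma(i)}$ be the block that supports row $i$ of $M$, or column $i$ of $M^{-1}$, respectively. By invertibility, at most $|\tau_k|$ indices have $\sigma(i)=k$. As there are $p$ indices in total, exactly $|\tau_k|$ do. Under the second hypothesis, $M^{-1}$ therefore maps the coordinate space of $\sigma^{-1}(k)$ onto that of $\tau_k$. Inverting shows that row $i$ of $M$ is supported within $\tau_{\sigma(i)}$ in this case too.

Let $\nu(i)$ be the index of the block containing $i$. Since
$$
1=Z_{ii}=\sum_lM_{il}(I-B)_{li},
$$
some $l\in\tau_{\sigma(i)}$ has $(I-B)_{li}\ne0$. Hence $\sigma(i)\ge\nu(i)$. The count above gives $\sum_i\sigma(i)=\sum_i\nu(i)$, so $\sigma=\nu$ and $M$ is block diagonal. Both conclusions now follow from $Z=M(I-B)$. ∎

**Lemma 3.** *Let $X$ and $Y$ be fixed matrices with the same row index set. For almost every diagonal $D$,*
$$
\operatorname{rank}[\,X,\ DY\,]=\min_S\big\{|S|+\operatorname{rank}X_{S^c,\cdot}+\operatorname{rank}Y_{S^c,\cdot}\big\}.
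$$

*Proof.* This is a standard form of matroid union. In the Laplace expansion of a minor along its columns from $DY$, different row sets contribute different monomials in $D$. So a set of rows is generically independent exactly when it splits into a set independent in $X$ and a set independent in $Y$. The matroid union theorem of Nash-Williams [18, Chapter 42] states that the largest size of such a set is the displayed minimum. ∎
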